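\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{asm}{Assumption}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Exit time control with characteristic boundary points]{On the Tangency Problem in Stochastic Exit Time Control with Characteristic Boundary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We weaken the boundary condition of Bayraktar, Song and Yang (2011) for the continuity of exit time value functions in bounded $C^2$ domains. Where their condition fails, we ask that the diffusion coefficient be $C^1$ in space and Lipschitz in time, and that an explicit function built from the Stratonovich drift be nonzero. Under their compatibility condition on the costs, the value function is then continuous except possibly at the boundary points where this function is negative. If the noise is uncontrolled near the degenerate boundary points and a second such function is also nonzero, interior continuity holds for all continuous costs.
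\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_s)_{s\ge0},\P)$ with the usual conditions. A control is a progressively measurable process $\alpha$ with values in a compact subset $A$ of a Euclidean space. It drives the $\R^n$-valued state
\begin{equation}\label{eq:sde}
dX_s=b(s,X_s,\alpha_s)\,ds+\sigma(s,X_s,\alpha_s)\,dW_s,\qquad X_t=x .
\end{equation}
Fix a bounded open set $O$ with $C^2$ boundary and put $Q=[0,T)\times O$. We write $z=(t,x)$, $Z_s=(s,X_s)$ and $\tau=\inf\{s\ge t:Z_s\notin Q\}$. The value function is
\begin{equation}\label{eq:val}
V(z)=\inf_\alpha\E\Big[\int_t^\tau\ell(Z_s,\alpha_s)\,ds+g(Z_\tau)\Big],\qquad z\in\bar Q .
\end{equation}

If $\sigma$ degenerates, a path can touch $\partial O$ while its neighbors miss it, and $V$ can jump even inside $Q$. This is the tangency problem of \cite[pp.~278--279]{KD01}. Let $\rho$ be the signed distance to $\partial O$, negative in $O$. Let $L^a$ be the generator for the constant control $a$, and let $\gamma^a=\sigma(\cdot,a)^\top D\rho$ be the normal component of the noise. Extending \cite[Theorem V.2.1]{FS06}, Bayraktar, Song and Yang \cite[Theorem 4.1]{BSY} proved that $V\in C(\bar Q)$ under two hypotheses. The first is that each $z\in[0,T)\times\partial O$ admits an $a\in A$ with
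\begin{equation}\label{eq:bsy}
\max\{L^a\rho(z),\,|\gamma^a(z)|\}>0 .
\end{equation}
The second is the compatibility condition
\begin{equation}\label{eq:comp}
g\in C^{1,2}([0,T]\times\R^n),\qquad \partial_tg+L^ag+\ell(\cdot,a)\ge0\ \text{ on }\bar Q\text{ for all }a\in A .
\end{equation}

In this paper \eqref{eq:bsy} may fail on a set of any shape, near which $\sigma$ is assumed to be $C^1$ in $x$ and Lipschitz in $t$. We single out an explicit set $K$ of boundary points at which the noise cannot leave $O$ to second order, even if the controller switches between noise fields (Definition~\ref{d:K}). On $K$, let $F_+$ and $F_-$ be the maximum and the minimum over $a$ of the outward normal component of the Stratonovich drift. Our results are as follows.

\begin{enumerate}
\item If \eqref{eq:comp} holds and $F_+$ has no zeros, then $V$ is continuous in $Q$ and at all boundary points outside $\{F_+<0\}$. It is locally H\"older continuous there if the hypotheses also hold at $t=T$ and $\ell$ is Lipschitz in $x$. If \eqref{eq:comp} is strict and $D\sigma$, $D^2\rho$ are H\"older continuous, then the set of discontinuities of $V$ is exactly $\{F_+<0,\ t<T\}$ (Theorem~\ref{t:A}).
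\item Suppose that $\sigma$ has the above regularity and does not depend on $a$ near the boundary points where \eqref{eq:bsy} fails for at least one $a$. If neither $F_+$ nor $F_-$ has a zero, then $V$ is continuous in $Q$ for all continuous $\ell$ and $g$, without \eqref{eq:comp} (Theorem~\ref{t:B}).
\end{enumerate}
Example~\ref{e:ann} shows that neither nonvanishing condition can be dropped. We do not decide in general what happens at the zeros of $F_\pm$.

For $\sigma=0$, the hypothesis $F_\pm\ne0$ is of the type used by Barles and Perthame \cite{BP90}. For diffusions, interior continuity has been derived from strong comparison principles in \cite{BB95,BR98,Ch04}; see also \cite{Rok}. These works sort the boundary points by means of $\gamma^a$ and $L^a\rho$, and make further assumptions on the resulting parts of the boundary. They cover some cases that we do not, such as controlled degenerate noise without \eqref{eq:comp}. Our hypotheses are pointwise, and they allow the type of the boundary to change within a connected component. At such points the sign of $L^a\rho$ does not give the right threshold, as Example~\ref{e:ann} shows. Lipschitz estimates in the presence of a global barrier are in \cite{LM82}. In a setting with jumps, \cite{BS18} replaces \eqref{eq:bsy} by the existence of a Lipschitz feedback under which every boundary point is regular. Example~\ref{e:sw} has no such feedback.

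Without control, the study of regular boundary points of degenerate diffusions is classical \cite{SV72}, and recent criteria for hypoelliptic diffusions are given in \cite{CFH,FH}. The closest work is that of Ramil and Rousset \cite{RR}. For an uncontrolled kinetic diffusion in a $C^{3,1}$ domain, they classify all boundary points by a second order expansion, including the critical ones that we exclude, and they identify polar parts of the boundary. Their interior regularity comes from hypoellipticity, which we do not assume. For a single control value, the conditions defining $K$ and the Stratonovich drift appear in the invariance criteria of \cite{DF04,BQRT}. A similar matrix condition for deterministic symmetric systems is in \cite{Sor}. The main new ingredient here is Proposition~\ref{p:avoid}. It shows, uniformly over controls, that the state is unlikely to come very close to $\{F_+<0\}$ before it exits.

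Section~\ref{s:pre} contains the assumptions and the definition of $F_\pm$. Section~\ref{s:path} studies the state near the boundary. The theorems and the examples are in Section~\ref{s:ctn}, and three technical proofs are deferred to the Appendix.

\section{Preliminaries}\label{s:pre}

The following is in force throughout.

\begin{asm}\label{a:st}
The coefficients $b,\sigma$ are continuous on $[0,T]\times\R^n\times A$ and Lipschitz in $x$, uniformly in $(t,a)$. The costs $\ell,g$ are continuous, and $\partial O\in C^2$.
\end{asm}

Only the values on $\bar Q$ affect $V$. We therefore take $b$ and $\sigma$ bounded, and extend them to $t>T$ by their values at $T$. We write $b^a=b(\cdot,a)$, $\sigma^a=\sigma(\cdot,a)$, and $D$ for the derivative in $x$, so that
$L^a\varphi=b^a\cdot D\varphi+\frac12\tr(\sigma^a\sigma^{a\top}D^2\varphi)$.
We modify $\rho$ away from $\partial O$ so that it is $C^2$, constant outside a compact set, negative exactly on $O$, and $|D\rho|\le1$. Put
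\[
u=-\rho,\qquad \Sigma=[0,T]\times\partial O,\qquad R(z)=u(x)+\max_{a\in A}|\gamma^a(z)|^2 .
\]

We call $z\in\Sigma$ a \emph{smooth point} if it has a neighborhood $U$ such that, on $U\times A$, $\sigma$ is uniformly Lipschitz in $t$ and $D\sigma$ exists and is continuous. Near such a point we set
\[
\beta^a=L^a\rho-\tfrac12\tr(D\gamma^a\,\sigma^a)=\Big(b^a-\frac12\sum_{j=1}^dD\sigma^a_j\,\sigma^a_j\Big)\cdot D\rho ,
\]
where $\sigma_j^a$ are the columns of $\sigma^a$.

\begin{defn}\label{d:K}
Let $K$ be the set of smooth points $z$ for which there is a symmetric positive semidefinite $n\times n$ matrix $H$ with
\begin{equation}\label{eq:K}
\gamma^a(z)=0,\qquad D\gamma^a(z)\,\sigma^{a'}(z)=-\sigma^a(z)^\top H\sigma^{a'}(z)\qquad\text{for all }a,a'\in A .
\end{equation}
Put $F_+=\max_a\beta^a$ and $F_-=\min_a\beta^a$ on $K$, and $F_\pm=+\infty$ on $\Sigma\setminus K$. Finally, $N_\pm=\{z\in\Sigma:F_\pm(z)<0\}$.
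\end{defn}

\begin{rem}\label{r:K}
For $p=(a,\phi)$ and $p'=(a',\phi')$ in $A\times\R^d$, let $\Gamma(p,p')=\phi^\top D\gamma^a(z)\sigma^{a'}(z)\phi'$. The matrix $H$ exists if and only if
\begin{equation}\label{eq:Gam}
\Gamma\text{ is symmetric, and }\sum_{k,l}\Gamma(p_k,p_l)\le0\text{ for every finite family }(p_k).
\end{equation}
Necessity is clear. Conversely, $\sum_{k,l}\Gamma(p_k,p'_l)$ is a linear function of $\sum_l\sigma^{a'_l}\phi'_l$ and, by symmetry, of $\sum_k\sigma^{a_k}\phi_k$. It thus defines a negative semidefinite form on the span of the ranges of the $\sigma^a(z)$. Extending this form by zero gives $-H$. In particular, $K$ is relatively closed in the set of smooth points. The symmetry of $\Gamma$ means that all brackets $[\sigma_i^a,\sigma_j^{a'}]$ are tangent to $\partial O$ at $z$.
\end{rem}

We use two conditions on a point $z\in\Sigma$.
\begin{itemize}
\item[\bf(A)] Either \eqref{eq:bsy} holds for some $a$, or $z$ is smooth and $F_+(z)\ne0$.
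\item[\bf(B)] Either \eqref{eq:bsy} holds for every $a$, or $z$ is smooth, $\sigma$ does not depend on $a$ near $z$, and both $F_+(z)\ne0$ and $F_-(z)\neq0$.
\end{itemize}
Clearly (B) implies (A), and $N_+\subset N_-$. By \eqref{eq:K},
\begin{equation}\label{eq:Lb}
L^a\rho\le\beta^a\quad\text{on }K .
\end{equation}
So the first alternative in (A) gives $F_+>0$, and the first alternative in (B) gives $F_->0$. Both alternatives are open conditions. Hence, if (A) holds on all of $\Sigma$, a limit of points of $N_+$ is smooth, lies in $K$, and has $F_+<0$. Thus $N_+$ is compact. In the same way $N_-$ is compact if (B) holds on $\Sigma$.

We set $X_s=x$ for $s\le t$. The standard moment estimates give
\begin{equation}\label{eq:mom}
\E\sup_{v\le s\le v+h}|X_s-X_v|^q\le C_qh^{q/2}\quad(h\le1),\qquad
\E\sup_{s\le T}|X_s-X'_s|^2\le C\eps^2 .
\end{equation}
Here $X'$ starts from $z'=(t',x')$ with the same control, and $\eps=|x-x'|+|t-t'|^{1/2}$. Constants never depend on the control or on the filtered space. Conditionally on $\mathcal F_\theta$, the continuation of \eqref{eq:sde} after a stopping time $\theta$ is again a controlled diffusion, started at $Z_\theta$. Our estimates therefore hold conditionally at stopping times, and we use them in this form without comment.

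For a stopping time $\theta\in[t,\tau]$ let
\[
J(z,\alpha;\theta)=\E\Big[\int_t^\theta\ell(Z_s,\alpha_s)\,ds+g(Z_\theta)\Big].
\]
If $\theta_1\le\theta_2$ are two such times, then $\E|Z_{\theta_2}-Z_{\theta_1}|^2\le C\,\E[\theta_2-\theta_1]$. Taking a concave modulus of continuity for $g$ and using Jensen's inequality, we get a modulus $\omega_0$ with
\begin{equation}\label{eq:om0}
|J(z,\alpha;\theta_2)-J(z,\alpha;\theta_1)|\le\omega_0(\E[\theta_2-\theta_1]).
\end{equation}
For Lipschitz $g$ one can take $\omega_0(s)=C\sqrt s$.

\section{Sample path behavior near the boundary}\label{s:path}

This section has three results. The first says where a quick exit is possible. For $N\subset\Sigma$ and $r,h>0$ define
\[
\mathcal E(N,r,h)=\Big\{z\in\bar Q:\ u(x)\le h,\text{ and }\dist(z,N)\ge r\text{ or }\max_a|\gamma^a(z)|\ge\tfrac12h^{1/8}\Big\},
\]
with $\dist(z,\emptyset)=\infty$.

\begin{prop}\label{p:exit}
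Let $r>0$. If {\rm(A)} holds on $\Sigma$, there are $C,\mu>0$ such that each $z\in\mathcal E(N_+,r,h)$, $h\in(0,1)$, admits a control with
\begin{equation}\label{eq:exit}
\E[\tau-t]\le Ch^\mu .
\end{equation}
This control depends measurably on $z$ and on the path after $t$, so it can be started at a stopping time. If {\rm(B)} holds on $\Sigma$, then \eqref{eq:exit} holds for all $z\in\mathcal E(N_-,r,h)$ and all controls.
\end{prop}

The second says that an inward Stratonovich drift keeps the state away from the zeros of $R$. The state may well exit nearby, but it does so where the noise has a normal component.

\begin{prop}\label{p:avoid}
Let $z_0\in K$, and let $A_0\subset A$ be a nonempty closed set with $\max_{a\in A_0}\beta^a(z_0)<0$. There are an open ball $U$ centered at $z_0$ and $C,\mu>0$ with the following property. For every $z\in\bar Q$, every control, every deterministic $t_0\ge t$ and all $\eta,\Delta\in(0,1)$, the event
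\begin{equation}\label{eq:bad}
\big\{\exists\,s\in[t_0+\Delta,\tau]:\ R(Z_s)\le\eta,\ \ Z\in U\text{ on }[t_0,s],\ \ \alpha\in A_0\text{ a.e.\ on }[t_0,s]\big\}
\end{equation}
has probability at most $C\eta^\mu/\Delta$.
\end{prop}

The third is a converse to the first. It is proved in the Appendix.

\begin{prop}\label{p:stay}
Let $z_0=(t_0,x_0)\in N_+$ with $t_0<T$. Suppose that near $z_0$ the functions $D\sigma$ and $D^2\rho$ are H\"older continuous in $x$, uniformly in $(t,a)$. Then there is $h>0$ such that $\P(\tau\ge t_0+h)\ge1/2$ for every control and every starting point $(t_0,x_0-\delta D\rho(x_0))$ with $\delta>0$ small.
\end{prop}

We prepare the proofs of the first two propositions with three lemmas. The first is a stochastic Taylor expansion, as in \cite{BQRT}, which we need uniformly in the control and in the starting point. Its proof is in the Appendix. Fix a smooth point $z_0$. Given $z$, $h>0$ and $\alpha$, put $B_s=h^{-1/2}(W_{t+hs}-W_t)$, $a_s=\alpha_{t+hs}$, and
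\begin{gather*}
Y_s=\int_0^s\sigma^{a_v}(z_0)\,dB_v,\qquad G_s=h^{-1/2}\int_0^s\gamma^{a_v}(z)\cdot dB_v,\\
\Xi_s=\int_0^sL^{a_v}\rho(z_0)\,dv+\int_0^sD\gamma^{a_v}(z_0)Y_v\cdot dB_v .
\end{gather*}

\begin{lem}\label{l:exp}
We have
\begin{align}
h^{-1/2}\gamma^a(Z_{t+hs})&=h^{-1/2}\gamma^a(z)+D\gamma^a(z_0)Y_s+e^a_s,\label{eq:e1}\\
h^{-1}\rho(X_{t+hs})&=h^{-1}\rho(x)+G_s+\Xi_s+e_s,\label{eq:e2}
\end{align}
where, for each $S>0$, $\E\sup_{s\le S}(|e_s|^2+\max_a|e^a_s|^2)\to0$ as $(z,h)\to(z_0,0)$, uniformly in $\alpha$. If $z_0\in K$, then
\begin{equation}\label{eq:e3}
D\gamma^a(z_0)Y_s=-\sigma^a(z_0)^\top HY_s,\qquad \Xi_s=\int_0^s\beta^{a_v}(z_0)\,dv-\tfrac12Y_s^\top HY_s .
\end{equation}
\end{lem}

\begin{lem}\label{l:pos}
Let $z_0$ be a smooth point with $\gamma^a(z_0)=0$ for all $a$. If $z_0\notin K$, there is a deterministic step function $(a_s)_{s\le1}$ for which $\Xi_1$ is unbounded above. If $z_0\in K$ and $\beta^a(z_0)>0$, then $\P(\Xi_1>0)>0$ for $a_s\equiv a$.
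\end{lem}

\begin{proof}
The second assertion follows from \eqref{eq:e3}, since $Y_1$ is a centered Gaussian vector.

For a deterministic step function, the stochastic integral in $\Xi_1$ is a double Wiener integral. It therefore equals $\sum_k\lambda_k(\xi_k^2-1)$, where the $\xi_k$ are independent standard normal variables and the $\lambda_k$ are the eigenvalues of the quadratic form
\[
q(\phi)=\int_0^1\!\!\int_0^s\Gamma\big((a_s,\phi_s),(a_v,\phi_v)\big)\,dv\,ds,\qquad\phi\in L^2([0,1];\R^d);
\]
see \cite[Chapter 6]{Jan}. If $q$ takes a positive value, some $\lambda_k$ is positive, and by independence $\Xi_1$ is unbounded above.

Suppose instead that $q\le0$ for every step function. Given $p_k=(a_k,\phi_k)$, $1\le k\le m$, use $(a_k,m\phi_k)$ on the $k$-th of $m$ equal subintervals. This gives
\[
\sum_{l<k}\Gamma(p_k,p_l)+\frac12\sum_k\Gamma(p_k,p_k)\le0 .
\]
For the sequence $(a,\phi),(a',\phi'),(a,-\phi),(a',-\phi')$ the left side equals $\Gamma(p',p)-\Gamma(p,p')$. Exchanging $p$ and $p'$ shows that $\Gamma$ is symmetric. The inequality then becomes \eqref{eq:Gam}, so $z_0\in K$.
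\end{proof}

The last lemma is the core of Proposition~\ref{p:avoid}. In the setting of that proposition, choose $\kappa>0$ with $\beta^a(z_0)\le-\kappa$ on $A_0$. By \eqref{eq:Lb}, $L^au\ge\kappa/2$ for $a\in A_0$ on a ball $U_0$ around $z_0$. Let $\theta_\lambda$ be the exit time of $Z$ from $U_0\cap Q\cap\{u<\lambda\}$. For $A_0$-valued controls, It\^o's formula gives
\begin{equation}\label{eq:drift}
\E[\theta_\lambda-t]\le2\lambda/\kappa .
\end{equation}

\begin{lem}\label{l:step}
In the setting of Proposition~\ref{p:avoid}, there are $M\ge2$ and an open ball $U\subset U_0$ centered at $z_0$ such that, for all $z\in U\cap Q$ and all $A_0$-valued controls,
\[
\P\big(R(Z_\theta)\le R(z)/M\big)\le\tfrac14,\qquad
\theta=\tau\wedge\inf\big\{s\ge t:R(Z_s)\notin(R(z)/M,\,MR(z))\big\}.
\]
\end{lem}

Its proof is also in the Appendix.

\begin{proof}[Proof of Proposition~\ref{p:exit}]
Write $N=N_+$ under (A) and $N=N_-$ under (B). We may assume that $r$ is small, and then that $h$ is small. We claim that each $z_0\in\Sigma\setminus N$ has a neighborhood $U$ and constants $M\ge2$, $p\in(0,1)$ with the following property.
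\begin{itemize}
\item[$(*)$] From each $z\in U$ with $u(x)>0$, some deterministic control (under (B), every control) makes $X$ hit $\partial O$ by time $t+Mu(x)$, and before $u(X)$ reaches $Mu(x)$, with probability at least $p$.
\end{itemize}
Steps (i) and (ii) prove the claim, and steps (iii) and (iv) deduce \eqref{eq:exit}.

\smallskip\noindent\textbf{(i)} Suppose that the first alternative of (A), respectively (B), holds at $z_0$. For large $k$ we have $L^a\rho+\frac k2|\gamma^a|^2>0$ at $z_0$ for the given $a$, respectively for all $a$ by compactness. On a ball $U_1$ around $z_0$, the function $\psi=1-e^{k\rho}$ then satisfies $L^a\psi\le-c<0$, and $ku/2\le\psi\le ku$ where $u\ge0$.

Use the constant control $a$, respectively any control. Stop at the first time $\theta$ at which $X\in\partial O$, or $u(X)=Mu(x)$, or $Z\notin U_1$, or the time $t+Mu(x)$ is reached. Then
\[
\E\psi(X_\theta)+c\,\E[\theta-t]\le ku(x).
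\]
The second and fourth causes of stopping have probabilities at most $2/M$ and $k/(cM)$. Choose $M$ so that these add up to at most $1/4$. By \eqref{eq:mom}, the third cause has probability at most $1/4$ if $U$ is small. This gives $(*)$.

\smallskip\noindent\textbf{(ii)} Otherwise $z_0$ is smooth and $\gamma^a(z_0)=0$ for all $a$. Under (A) we have $F_+(z_0)>0$. Lemma~\ref{l:pos} gives a step function and constants $c\in(0,1)$, $m,p>0$ such that
\[
E=\Big\{\Xi_1>2c,\ \sup_{s\le1}|\Xi_s|\le m\Big\}\quad\text{has probability }4p .
\]
Run this step function on the time scale $h_1=u(x)/c$, and apply Lemma~\ref{l:exp} with $h_1$ in place of $h$. Let $\zeta=1\wedge\inf\{s:|G_s|=m+2\}$. Replacing $B$ by $-B$ preserves $\Xi$ and $\zeta$ and changes the sign of $G$. Hence $\P(E\cap\{G_\zeta\ge0\})\ge2p$, whatever the size of $G$.

If $U$ is small, then $\sup_{s\le1}|e_s|<c$ outside an event of probability at most $p$. On the remaining part of $E\cap\{G_\zeta\ge0\}$,
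\begin{equation}\label{eq:low}
h_1^{-1}\rho(X_{t+h_1s})>-2c+G_s+\Xi_s,\qquad s\le1 .
\end{equation}
The right side is positive at $s=\zeta$ and exceeds $-(2m+4)$ on $[0,\zeta]$. So $(*)$ holds with $M=(2m+4)/c$.

Under (B), neither $G$ nor the stochastic integral in $\Xi$ depends on the control. Thus every control gives $\Xi\ge\Xi^*$, where $\Xi^*$ belongs to a constant control minimizing $\beta^a(z_0)$. Since $F_-(z_0)>0$, Lemma~\ref{l:pos} gives $\P(\Xi_1^*>0)>0$. We used only the lower bound \eqref{eq:low}, so the same argument with $\Xi^*$ proves $(*)$ for every control.

\smallskip\noindent\textbf{(iii)} Let $u(x)\le h$ and $\dist(z,N)\ge r$. The set $\Sigma_r=\{y\in\Sigma:\dist(y,N)\ge r/2\}$ is compact. A finite cover gives $M,p,r_1>0$ such that $(*)$ holds at all points within $2r_1$ of $\Sigma_r$, with a control that is Borel in the point. For small $h$, $z$ is within $r_1$ of $\Sigma_r$.

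Make $m=\lfloor\log h^{-1/2}/\log M\rfloor$ successive attempts $(*)$, each starting when the previous one has failed. The $k$-th attempt starts with $u\le M^{k-1}h$ and lasts at most $M^kh$. Together they last at most $2\sqrt h$, and the probability that $Z$ moves by $r_1$ in this time is at most $C\sqrt h$. Therefore
\[
\P(\tau>t+2\sqrt h)\le(1-p)^m+C\sqrt h ,
\]
which gives \eqref{eq:exit} because $\tau\le T$.

\smallskip\noindent\textbf{(iv)} Let $z\in\mathcal E(N,r,h)$ with $\dist(z,N)<r$. Use the first $a$ in a fixed dense sequence with $|\gamma^a(z)|\ge h^{1/8}/4$ as a constant control; under (B), use any control. The set $N$ is compact and its points satisfy the second alternative of (A), respectively (B). Since $r$ is small and $\gamma$ is bounded, $|\gamma^{\alpha_s}(Z_s)-\gamma^a(z)|\le C|Z_s-z|$. Hence
\[
\rho(X_s)=\rho(x)+\gamma^a(z)\cdot(W_s-W_t)+\tilde e_s,\qquad\E\sup_{t\le s\le t+h}|\tilde e_s|\le Ch .
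\]
If $\tau>t+h$ and $\sup|\tilde e|\le h^{3/4}$, the Brownian term stays below $2h^{3/4}$ on $[t,t+h]$. Markov's inequality and the reflection principle give $\P(\tau>t+h)\le Ch^{1/4}+Ch^{1/8}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:avoid}]
Take $M$ and $U$ from Lemma~\ref{l:step}. By conditioning at $t_0$, we may assume that $t_0=t$ and $z\in U\cap Q$. We may also replace the values of $\alpha$ outside $A_0$ by a fixed point of $A_0$. By pathwise uniqueness, this does not change the path up to the time $s$ in \eqref{eq:bad}.

Let $\theta^*$ be the exit time from $U\cap Q$, and define $\nu>0$ by $M^\nu=2$. Let $t=T_0<T_1<\cdots$ be the successive times at which $R(Z)$ has been multiplied by $M$ or by $1/M$. Since $\frac14\cdot2+\frac34\cdot\frac12<1$, Lemma~\ref{l:step} shows that $R(Z_{T_k})^{-\nu}\one_{\{T_k\le\theta^*\}}$ is a supermartingale. If $R(Z)\le\eta$ somewhere on $[t,\theta^*]$, then $R(Z_{T_k})\le M\eta$ for some $T_k\le\theta^*$. The maximal inequality yields
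\begin{equation}\label{eq:trans}
\P\Big(\min_{t\le s\le\theta^*}R(Z_s)\le\eta\Big)\le2\big(\eta/R(z)\big)^\nu .
\end{equation}

Now take $\lambda=\sqrt\eta$. By \eqref{eq:drift}, $\P(\theta_\lambda\ge t+\Delta)\le C\sqrt\eta/\Delta$. If $\theta_\lambda<t+\Delta$ and \eqref{eq:bad} occurs, then $Z_{\theta_\lambda}\in U\cap Q$, and so $R(Z_{\theta_\lambda})\ge\sqrt\eta$. By \eqref{eq:trans}, applied at $\theta_\lambda$, this case has probability at most $2\eta^{\nu/2}$.
\end{proof}

\section{Continuity of the value function}\label{s:ctn}

We compare nearby starting points directly, without the dynamic programming principle. The first lemma says that a path which has come close to the boundary can be made to exit soon.

\begin{lem}\label{l:fin}
Let {\rm(A)} hold on $\Sigma$ and let $\delta>0$. There are $C,\mu>0$ with the following property. Let $z\in\bar Q$ with $\dist(z,N_+)\ge\delta$, let $\alpha$ be a control, $\theta\in[t,\tau]$ a stopping time, and $h\in(0,1)$. Then some control that agrees with $\alpha$ before $\theta$ has an exit time $\hat\tau$ with
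\[
\E\big[(\hat\tau-\theta)\one_{\{u(X_\theta)\le h\}}\big]\le Ch^\mu .
\]
\end{lem}

\begin{proof}
We may take $h$ small. Cover $N_+$ by finitely many balls $U_i$ from Proposition~\ref{p:avoid} with $A_0=A$, and let $\mu_0$ be the least of their exponents. Choose $r\le\delta/3$ so that every closed ball of radius $3r$ centered on $N_+$ lies in some $U_i$. On $\{Z_\theta\in\mathcal E(N_+,r,h)\}$ we continue with the control of Proposition~\ref{p:exit}. On the rest of $\{u(X_\theta)\le h\}$,
\begin{equation}\label{eq:rest}
\dist(Z_\theta,N_+)<r,\qquad R(Z_\theta)\le\eta:=h^{1/4}.
\end{equation}
It remains to bound the probability of \eqref{eq:rest} by a power of $h$.

Let $t_j=t+j\Delta$. By \eqref{eq:mom} with $q=4$, outside an event of probability $C\Delta$ the oscillation of $Z$ is at most $r/2$ on each $[t_j,t_{j+1}]$ with $t_j\le T$. In that case \eqref{eq:rest} forces $\theta\in[t_{j+1},t_{j+2}]$ for some $j\ge0$, and $Z$ stays in one $U_i$ during $[t_j,\theta]$. So one of at most $C/\Delta$ events \eqref{eq:bad} occurs. The probability of \eqref{eq:rest} is thus at most $C(\Delta+\eta^{\mu_0}\Delta^{-2})$. Take $\Delta=\eta^{\mu_0/3}$.
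\end{proof}

Below, $X',Z',\tau'$ belong to a second starting point $z'=(t',x')$ and a control $\alpha'$. We put
\begin{equation}\label{eq:D}
\theta=(\tau\wedge\tau')\vee t,\qquad
\mathcal D=|t-t'|+\E\sup_{s\le T}|X_s-X'_s|+\E\int_0^T\one_{\{\alpha_s\ne\alpha'_s\}}\,ds .
\end{equation}

\begin{lem}\label{l:cmp}
Let {\rm(A)} hold on $\Sigma$ and let $\delta>0$. There is a modulus $\omega$ such that
\[
V(z')\le J(z,\alpha;\theta)+\omega(\mathcal D)
\]
for all controls $\alpha,\alpha'$ and all $z,z'\in\bar Q$ with $\dist(z',N_+)\ge\delta$. If $g$ is Lipschitz and $\ell$ is uniformly Lipschitz in $x$, one can take $\omega(\mathcal D)=C\mathcal D^\mu$ with $\mu>0$.
\end{lem}

\begin{proof}
We may assume $0<\mathcal D<1$. Put $\theta'=(\tau\wedge\tau')\vee t'$. Since paths are constant before their starting times, $X_\theta=X_{\tau\wedge\tau'}$ and $X'_{\theta'}=X'_{\tau\wedge\tau'}$. Moreover $|\theta-\theta'|\le|t-t'|$, and the intervals $[t,\theta]$ and $[t',\theta']$ differ by a set of measure at most $|t-t'|$. By uniform continuity of the costs and Jensen's inequality, $|J(z',\alpha';\theta')-J(z,\alpha;\theta)|$ is bounded by a modulus of $\mathcal D$. In the Lipschitz case it is at most $C\mathcal D$.

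If $\theta'<\tau'$, then $\tau<\tau'\le T$. Hence $X_\tau\in\partial O$ and $u(X'_{\theta'})\le\sup_{s\le T}|X_s-X'_s|$. Apply Lemma~\ref{l:fin} to $(z',\alpha',\theta')$ with $h=\sqrt{\mathcal D}$. With Markov's inequality, we obtain a control for which $\E[\hat\tau-\theta']\le C\mathcal D^{\mu/2}+T\sqrt{\mathcal D}$. By \eqref{eq:om0}, its cost is at most $J(z',\alpha';\theta')+\omega_0(\E[\hat\tau-\theta'])$.
\end{proof}

\begin{thm}\label{t:A}
Let Assumption~\ref{a:st} and \eqref{eq:comp} hold.
\begin{enumerate}
\item If {\rm(A)} holds on $[0,T)\times\partial O$, then $V$ is continuous at every point of $\bar Q\setminus N_+$ and of $\{T\}\times\bar O$. In particular, $V$ is continuous in $Q$.
\item If {\rm(A)} holds on $\Sigma$ and $\ell$ is uniformly Lipschitz in $x$, then $V$ is H\"older continuous on each compact subset of $\bar Q\setminus N_+$, with an exponent that may depend on the subset.
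\item If the inequality in \eqref{eq:comp} is strict, then $V$ is discontinuous at every point of $N_+\cap\{t<T\}$ near which $D\sigma$ and $D^2\rho$ are uniformly H\"older continuous in $x$.
\end{enumerate}
\end{thm}

\begin{rem}
Theorem 4.1 of \cite{BSY} is the case of (1) in which the first alternative of (A) holds at every point. Then $N_+\cap\{t<T\}$ is empty, and no differentiability of $\sigma$ is required. On the other hand, let $\sigma\in C^2$, $\partial O\in C^3$, and let \eqref{eq:comp} be strict. Then for $V\in C(\bar Q)$ it is sufficient that $F_+>0$, and necessary that $F_+\ge0$, on $[0,T)\times\partial O$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{t:A}]
\textbf{(i)} By \eqref{eq:om0}, $|V-g|\le\omega_0(T-t)$, so $V$ is continuous at $t=T$. Also by \eqref{eq:om0}, the value function with horizon $T'<T$ differs from $V$ by at most $\omega_0(T-T')$ on $[0,T']\times\bar O$. It is therefore enough to prove (1) for each horizon $T'$. In other words, we may assume that the boundary hypothesis holds on all of $\Sigma$.

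\smallskip\noindent\textbf{(ii)} Let $z,z'$ be at distance at least $\delta$ from $N_+$, and apply Lemma~\ref{l:cmp} with $\alpha'=\alpha$. By \eqref{eq:mom}, $\mathcal D\le C\eps$, where $\eps=|x-x'|+|t-t'|^{1/2}$. It\^o's formula and \eqref{eq:comp} give $J(z,\alpha;\theta)\le J(z,\alpha;\tau)$. Taking the infimum over $\alpha$ and exchanging $z$ and $z'$, we get $|V(z)-V(z')|\le\omega(C\eps)$. This proves (1) and (2).

\smallskip\noindent\textbf{(iii)} If \eqref{eq:comp} is strict, It\^o's formula gives $V(z)-g(z)\ge c\inf_\alpha\E[\tau-t]$ with $c>0$. Since $V=g$ on $\Sigma$, assertion (3) follows from Proposition~\ref{p:stay}.
\end{proof}

Without \eqref{eq:comp} an early exit can be expensive. We must then also prevent $X'$ from exiting much earlier than $X$.

\begin{thm}\label{t:B}
Let Assumption~\ref{a:st} hold, and let {\rm(B)} hold on $[0,T)\times\partial O$. Then, for arbitrary continuous $\ell$ and $g$, $V$ is continuous at every point of $\bar Q\setminus N_-$ and of $\{T\}\times\bar O$. In particular, $V$ is continuous in $Q$.
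\end{thm}

\begin{rem}
The proof inserts an inward control for short periods, an idea that goes back to Soner's work on deterministic state constraints \cite{Son86}. Here an inward control need not keep the state in $O$, because the noise may be transversal arbitrarily close to $N_-$. Proposition~\ref{p:avoid} takes the place of this property.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{t:B}]
As in step (i) above, we may assume that (B) holds on $\Sigma$. Write $N=N_-$ and fix $\delta>0$. Let $z\ne z'$ be points of $\bar Q$ at distance at least $\delta$ from $N$, let $\eps=|x-x'|+|t-t'|^{1/2}$, and let $\alpha$ be any control. We construct $\alpha'$ so that both $\mathcal D$ and $\E[\tau-\theta]$ are small, with $\mathcal D,\theta$ as in \eqref{eq:D}.

\smallskip\noindent\textbf{(i) Constants.} Choose $\kappa\in(0,1]$ with $F_-\le-5\kappa$ on $N$. Cover $N$ by finitely many balls $U_i$ from Proposition~\ref{p:avoid}, with centers $z^i\in N$ and control sets $A_i=\{a:\beta^a(z^i)\le-\kappa\}$. We take the balls so small that on $U_i$ the coefficient $\sigma$ does not depend on $a$, the function $\gamma=\gamma^a$ is Lipschitz, and
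\begin{equation}\label{eq:small}
\begin{gathered}
|\beta^a(y_1)-\beta^a(z^i)|\le\kappa,\\
\big|D\rho(y_3)\cdot(b^a(y_2)-b^{a'}(y_2))-\beta^a(y_1)+\beta^{a'}(y_1)\big|\le\kappa
\end{gathered}
\end{equation}
for all $y_1,y_2,y_3\in U_i$ and $a,a'\in A$. This is possible because $\beta^a-\beta^{a'}=(b^a-b^{a'})\cdot D\rho$ near $z^i$. Choose $r\le\delta/3$ so that every closed ball of radius $3r$ centered on $N$ lies in some $U_i$.

Let $c=1+2\sup|b|$ and $M=8c/\kappa$. For $\Delta\in(0,1)$ put
\begin{gather*}
m=\lceil T/\Delta\rceil,\qquad t_j=(t\vee t')+j\Delta,\qquad I_j=[t_j,t_{j+1}]\quad(0\le j<m),\\
\lambda_j=M^{j+1}\sqrt\eps\quad(j\ge-1),\qquad h=2c\lambda_m .
\end{gather*}
For fixed $\Delta$ we have $h\to0$ as $\eps\to0$, and we take $\eps$ small depending on $\Delta$. The constants $C,\mu$ below depend on neither $\eps$ nor $\Delta$.

\smallskip\noindent\textbf{(ii) The control.} We define $\alpha'$ on $I_0,I_1,\dots$ in turn. Call $I_j$ \emph{active} if $\dist(Z'_{t_j},N)\le2r$. In that case, by \eqref{eq:small}, we can select $a_j$ from a fixed finite set, measurably in $Z'_{t_j}$, with $\beta^{a_j}(Z'_{t_j})\le-4\kappa$. On an active interval we replace $\alpha_s$ by $a_j$ whenever
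\[
\beta^{\alpha_s}(Z'_{t_j})>-2\kappa .
\]
We stop doing so once the replacements in $I_j$ have total duration $\lambda_j$, or once $|Z'_s-Z'_{t_j}|=r$. At all other times $\alpha'=\alpha$. Replacements occur only in $\bigcup_iU_i$, so they do not change $\sigma$.

\smallskip\noindent\textbf{(iii) A good event.} On $I_j$ write $\xi=X'-X$ as $\xi_s=\xi_{t_j}+P^j_s+e^j_s$, where
\begin{align*}
P^j_s&=\int_{t_j}^s\big(b^{\alpha'_v}(Z'_v)-b^{\alpha_v}(Z'_v)\big)\,dv,\\
e^j_s&=\int_{t_j}^s\big(b^{\alpha_v}(Z'_v)-b^{\alpha_v}(Z_v)\big)\,dv+\int_{t_j}^s\big(\sigma^{\alpha_v}(Z'_v)-\sigma^{\alpha_v}(Z_v)\big)\,dW_v .
\end{align*}
We have $|P^j|\le c\lambda_j$. On $\{|\xi_{t_j}|\le2c\lambda_{j-1}\}$, the Burkholder--Davis--Gundy and Gronwall inequalities give $\E[\sup_{I_j}|e^j|^4\mid\mathcal F_{t_j}]\le C\Delta^2\lambda_j^4$. Since $\lambda_j/\lambda_{j-1}=M$ is fixed, on this event the bounds
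\begin{equation}\label{eq:good}
\sup_{I_j}|e^j|\le\kappa\lambda_{j-1}/4,\qquad\sup_{I_j}|\xi|\le2c\lambda_j
\end{equation}
hold with conditional probability at least $1-C\Delta^2$. The second bound follows from the first because $M\ge8$.

Let $\Omega_0$ be the event on which the following hold:
\begin{itemize}
\item $|\xi|\le\sqrt\eps$ on $[0,t_0]$, and \eqref{eq:good} holds for all $j<m$;
\item the oscillation of $Z'$ on $[t',t_0]$ and on each $I_j$ is at most $r/2$;
\item for $(Z',\alpha')$ and $\eta=h^{1/4}$, none of the events \eqref{eq:bad} with data $(U_i,A_i,t_j)$ occurs.
\end{itemize}
By induction on $j$, \eqref{eq:mom} and Proposition~\ref{p:avoid},
\begin{equation}\label{eq:Om}
\P(\Omega_0^c)\le C(\eps+\Delta+h^\mu\Delta^{-2}).
\end{equation}

\smallskip\noindent\textbf{(iv) Where $X'$ can exit first.} We claim that
\begin{equation}\label{eq:claim}
Z_\theta\in\mathcal E(N,r/2,h)\quad\text{on }\Omega_0\cap\{\theta<\tau\}.
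\end{equation}
On this event put $s=\tau'$. Then $s<\tau$, $X'_s\in\partial O$, and $X_\theta=X_s\in O$. Hence $u(X_\theta)\le h$ and $|Z_\theta-Z'_s|\le h+\eps^2\le r/2$. This proves \eqref{eq:claim} if $\dist(Z'_s,N)>r$.

Suppose that $\dist(Z'_s,N)\le r$. The oscillation bounds show that $s\in I_{j+1}$ for some $j\ge0$, so that $\theta=s$, and that $I_j$ and $I_{j+1}$ are both active. They also show that one ball $U_i$ contains $Z_s$ and the path of $Z'$ on $[t_j,s]$. By the mean value theorem there is $y\in U_i$ with
\begin{equation}\label{eq:neg}
Du(y)\cdot\xi_s=u(X'_s)-u(X_s)<0 .
\end{equation}
By \eqref{eq:small}, at every replacement time $v\in[t_j,s]$,
\[
Du(y)\cdot\big(b^{\alpha'_v}(Z'_v)-b^{\alpha_v}(Z'_v)\big)\ge-2\kappa+4\kappa-\kappa=\kappa .
\]
If the replacements in $[t_j,s]$ had total duration at least $\lambda_j$, we would get
\[
Du(y)\cdot\xi_s\ge\kappa\lambda_j-|\xi_{t_j}|-|e^j_{t_{j+1}}|-|e^{j+1}_s|
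\ge\kappa\lambda_j-2c\lambda_{j-1}-\tfrac\kappa4\lambda_{j-1}-\tfrac\kappa4\lambda_j>0,
\]
contrary to \eqref{eq:neg}. So the replacement rule was in force throughout $[t_j,s)$. By \eqref{eq:small}, $\alpha'$ takes its values in $A_i$ there. The last requirement in the definition of $\Omega_0$ now gives $R(Z'_s)>h^{1/4}$, that is, $|\gamma(Z'_s)|>h^{1/8}$. Hence $|\gamma(Z_s)|\ge h^{1/8}-Ch\ge h^{1/8}/2$, and \eqref{eq:claim} follows.

\smallskip\noindent\textbf{(v) Conclusion.} Apply the last assertion of Proposition~\ref{p:exit} at time $\theta$, on the $\mathcal F_\theta$-measurable event $\{Z_\theta\in\mathcal E(N,r/2,h)\}$. With \eqref{eq:claim}, this gives
\[
\E[\tau-\theta]\le Ch^\mu+T\,\P(\Omega_0^c).
\]
Moreover $\sum_{j<m}\lambda_j\le h$, $|\xi|\le h$ on $\Omega_0$, and $\E\sup_{s\le T}|\xi_s|^2\le C$. Therefore
\[
\mathcal D\le\eps^2+2h+C\,\P(\Omega_0^c)^{1/2}.
\]
Since (B) implies (A) and $N_+\subset N$, Lemma~\ref{l:cmp} and \eqref{eq:om0} yield
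\[
V(z')\le J(z,\alpha;\tau)+\omega_0(\E[\tau-\theta])+\omega(\mathcal D).
\]
By \eqref{eq:Om}, the last two terms tend to zero, uniformly in $\alpha,z,z'$, when first $\eps\to0$ and then $\Delta\to0$. Take the infimum over $\alpha$ and exchange $z$ and $z'$. We conclude that $V$ is uniformly continuous on $\{z\in\bar Q:\dist(z,N)\ge\delta\}$.
\end{proof}

We close with two examples. In the first, continuity up to the boundary is due to switching. In the second, our nonvanishing conditions are also necessary.

\begin{exm}\label{e:sw}
Let $n=3$, $d=1$, $A=\{1,2\}$, $\sigma^1=(1,0,0)^\top$ and $\sigma^2=(0,1,x_1)^\top$. These fields and their bracket span $\R^3$. By Remark~\ref{r:K}, $K=\emptyset$ for every $C^2$ domain. So for $\ell=1$, $g=0$ and any drift allowed by Assumption~\ref{a:st}, $V$ is H\"older continuous on $\bar Q$.

Now take $b=(0,0,-1)^\top$, and let $O$ coincide with $\{x_3<0\}$ near the origin. At the origin $\gamma^a=0$ and $L^a\rho=-1$, so \eqref{eq:bsy} fails for both controls. Started there at time $0$, the two constant controls give $X_s=(W_s,0,-s)$ and $X_s=(0,W_s,-s)$. Both paths enter $O$ and stay there for a positive time. Every continuous feedback with values in $A$ is constant, so none of them makes the origin regular.
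\end{exm}

\begin{exm}\label{e:ann}
Let $O=\{x\in\R^2:1<|x|<2\}$, $A=[a_-,a_+]$, and
\[
dX^1_s=dW_s,\qquad dX^2_s=-\alpha_sX^2_s\,ds .
\]
On $\partial O$, $\gamma$ vanishes only where $x_1=0$. We have $D\gamma\,\sigma=1/2$ at $(0,\pm2)$ and $D\gamma\,\sigma=-1$ at $(0,\pm1)$. Hence $K=[0,T]\times\{(0,\pm1)\}$, and on $K$
\[
L^a\rho=a-\tfrac12,\qquad\beta^a=a,\qquad F_\pm=a_\pm .
\]

\noindent\textbf{(i)} If $a_-a_+\ne0$, Theorem~\ref{t:B} shows that $V$ is continuous in $Q$ for all continuous costs.

\smallskip\noindent\textbf{(ii)} Let $a_+=0$, $\ell=1$, $g=0$ and $t<T$. The control $\alpha\equiv0$ shows that $V(t,x_1,1)\to0$ as $x_1\to0$. From $x_2>1$ the inner circle cannot be reached, since $X^2$ is nondecreasing. So $V(t,\cdot)$ has a positive lower bound on the part of $\{x_2>1\}$ near $(0,1)$. Thus $V$ is discontinuous at the interior points $(t,x_1,1)$ with $x_1\neq0$ small, although \eqref{eq:comp} holds.

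\smallskip\noindent\textbf{(iii)} Let $a_-=0$, $\ell=0$ and $g=(T-t)(2-|x|)$. For $x_2>1$, the control $\alpha\equiv0$ gives $V=0$. From $(t,x_1,1)$ with $t<T$ and $0<x_1<\sqrt3$, every control keeps $X^2$ in $(0,1]$. With a positive probability that does not depend on the control, $X^1$ reaches $0$ before $\sqrt3$ and before time $(t+T)/2$. The exit is then through the inner circle, at a cost of at least $(T-t)/2$. So $V(t,x_1,1)>0$, and $V$ is again discontinuous in $Q$.

\smallskip
Thus $V$ is continuous in $Q$ for all continuous costs if and only if $F_+F_-\ne0$ on $K$. The case $a_-=0<a_+$ shows that \eqref{eq:comp} cannot be omitted from Theorem~\ref{t:A}. Finally, for $\ell=1$ and $g=0$, Theorem~\ref{t:A} and (ii) show that $V\in C(\bar Q)$ exactly when $a_+>0$, whereas \eqref{eq:bsy} requires $a_+>1/2$.
\end{exm}

\section{Appendix}

\subsection{Proof of Lemma~\ref{l:exp}}
All limits are taken as $(z,h)\to(z_0,0)$ and are uniform in the control. Put $\tilde X_s=h^{-1/2}(X_{t+hs}-x)$. By \eqref{eq:mom}, all moments of $\sup_{s\le S}|\tilde X_s|$ are bounded. Since
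\[
\tilde X_s-Y_s=\sqrt h\int_0^sb^{a_v}(Z_{t+hv})\,dv+\int_0^s\big(\sigma^{a_v}(Z_{t+hv})-\sigma^{a_v}(z_0)\big)\,dB_v ,
\]
Doob's inequality gives $\E\sup_{s\le S}|\tilde X_s-Y_s|^2\to0$.

Consider the event $\{\sup_{s\le S}|\tilde X_s|\le h^{-1/4}\}$. On it, the Lipschitz continuity of $\gamma^a$ in $t$ and the continuity of $D\gamma^a$ give, uniformly in $a$,
\[
\big|h^{-1/2}(\gamma^a(Z_{t+hs})-\gamma^a(z))-D\gamma^a(z_0)\tilde X_s\big|\le C\sqrt h+o(1)|\tilde X_s| .
\]
The complement has probability $O(h^k)$ for every $k$, and there the left side is at most $C(h^{-1/2}+|\tilde X_s|)$. This proves the assertion about $e^a$. By It\^o's formula,
\[
e_s=\int_0^s\big(L^{a_v}\rho(Z_{t+hv})-L^{a_v}\rho(z_0)\big)\,dv+\int_0^se_v^{a_v}\cdot dB_v ,
\]
and Doob's inequality gives the assertion about $e$.

If $z_0\in K$, the first identity in \eqref{eq:e3} follows from \eqref{eq:K}. The stochastic integral in $\Xi_s$ is then
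\[
-\int_0^sHY_v\cdot dY_v=-\tfrac12Y_s^\top HY_s+\tfrac12\int_0^s\tr\big(\sigma^{a_v\top}H\sigma^{a_v}\big)(z_0)\,dv .
\]
Since $\beta^a=L^a\rho+\frac12\tr(\sigma^{a\top}H\sigma^a)$ at $z_0$, the second identity follows. \qed

\subsection{Proof of Lemma~\ref{l:step}}
Suppose that the lemma is false. Then for each integer $M=j\ge2$ there are points $z\in Q$ arbitrarily close to $z_0$, and $A_0$-valued controls, for which the probability exceeds $1/4$. We rescale, pass to a limit, and reach a contradiction.

\smallskip\noindent\textbf{(i) Rescaling.} Put $h=R(z)$, which tends to $0$ as $z\to z_0$, and $\zeta=(\theta-t)/h$. Choose $z=z_j$ so close to $z_0$ that, with probability at least $1-1/j$, the errors in Lemma~\ref{l:exp} are at most $1/j$ on $[0,j^2]$ and $Z$ stays in $U_0$ up to time $t+j^2h$. By \eqref{eq:drift} with $\lambda=jh$, we then have $\P(\zeta>j^2)\le C/j$. So there are events $E_j$ with $\liminf\P(E_j)\ge1/4$ on which $\zeta\le j^2$, the errors are at most $1/j$, and $R(Z_\theta)\le h/j$.

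Let $\Lambda^a=H^{1/2}\sigma^a(z_0)$, and let $\mathcal V$ be the span of the ranges of $\Lambda^a$, $a\in A$. Then $\|y\|=\max_a|\Lambda^{a\top}y|$ is a norm on $\mathcal V$, and $H^{1/2}Y$ takes its values in $\mathcal V$. Write $\tilde\gamma^a=h^{-1/2}\gamma^a(z)$. By \eqref{eq:e1} and \eqref{eq:e3}, on $E_j$,
\[
\max_a|\tilde\gamma^a-\Lambda^{a\top}H^{1/2}Y_\zeta|\le2j^{-1/2}.
\]
For large $j$ the event $E_j$ has positive probability. Hence there is a deterministic $y^*\in\mathcal V$ with $\max_a|\tilde\gamma^a-\Lambda^{a\top}y^*|\le2j^{-1/2}$. Define
\begin{gather*}
y_s=H^{1/2}Y_s-y^*,\qquad w_s=h^{-1}u(x)-\tfrac12|y^*|^2-\int_0^s\beta^{a_v}(z_0)\,dv,\\
m_s=\int_0^s(\tilde\gamma^{a_v}-\Lambda^{a_v\top}y^*)\cdot dB_v .
\end{gather*}
Since $G_s=y^*\cdot H^{1/2}Y_s+m_s$, formulas \eqref{eq:e2} and \eqref{eq:e3} become
\begin{equation}\label{eq:model}
h^{-1}u(X_{t+hs})=w_s+\tfrac12|y_s|^2-m_s-e_s .
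\end{equation}
Here $\kappa\le\dot w\le C$, $y$ is a martingale with bounded diffusion coefficient, and $\langle m\rangle_s\le4s/j$. Because $h^{-1}u(x)+\max_a|\tilde\gamma^a|^2=1$, the deterministic values $(w_0,y_0)$ are bounded, and
\begin{equation}\label{eq:norm}
w_0+\tfrac12|y_0|^2+\|y_0\|^2\to1\quad\text{as }j\to\infty .
\end{equation}

On $E_j$ we have $\|y_\zeta\|\le4j^{-1/2}$, and the left side of \eqref{eq:model} is nonnegative on $[0,\zeta]$ and at most $1/j$ at $\zeta$. In particular, $w_0+\kappa\zeta\le2/j+m_\zeta$. The exponential martingale inequality gives
\[
\P(m_s\ge1+\kappa s/2\text{ for some }s)\le e^{-\kappa j/4}.
\]
After removing this event from $E_j$, we have $\zeta\le S$ on $E_j$, with $S$ independent of $j$. Also $\sup_{s\le S}|m_s|\to0$ in probability.

\smallskip\noindent\textbf{(ii) Passage to the limit.} For $\eps\ge0$, let $\mathcal C_\eps$ be the set of continuous paths $(w,y)$ for which there is $\zeta\le S$ with
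\[
|w_\zeta|\le\eps,\qquad|y_\zeta|\le\eps,\qquad w_s+\tfrac12|y_s|^2\ge-\eps\quad\text{for }s\le\zeta .
\]
These sets are closed and decrease to $\mathcal C_0$ as $\eps\downarrow0$. By (i), $\liminf_j\P((w,y)\in\mathcal C_\eps)\ge1/4$ for each $\eps>0$.

The laws of $(w,y)$ are tight. Take a weak limit, and denote it again by $(w,y)$. By the portmanteau theorem, $\mathcal C_0$ has probability at least $1/4$. The slope of $w$ still lies in $[\kappa,C]$, and by \eqref{eq:norm} the deterministic point $(w_0,y_0)$ is not $0$. By the uniform moment bounds, $y$ is a martingale and $|y_s|^2-Cs$ is a supermartingale in the filtration $(\mathcal G_s)$ generated by $(w,y)$.

\smallskip\noindent\textbf{(iii) The contradiction.} On $\mathcal C_0$ we have $\zeta>0$, since $(w_0,y_0)\ne0$. Hence $w_0<0$. From now on let $\zeta$ be the unique zero of $w$, and for large $k$ let $\zeta_k$ be the time at which $w=-1/k$. These are bounded stopping times, and $\zeta-\zeta_k\le1/(\kappa k)$. Optional sampling and the Cauchy--Schwarz inequality give, with $C_1=C/\kappa$,
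\[
|y_{\zeta_k}|^2=\big|\E[y_\zeta\mid\mathcal G_{\zeta_k}]\big|^2\le\P(y_\zeta\ne0\mid\mathcal G_{\zeta_k})\,\big(|y_{\zeta_k}|^2+C_1/k\big).
\]
On $\mathcal C_0$ we have $|y_{\zeta_k}|^2\ge2/k$, and therefore
\[
\P(y_\zeta\ne0\mid\mathcal G_{\zeta_k})\ge\frac2{2+C_1}.
\]
But $y_\zeta=\lim_ky_{\zeta_k}$ is measurable with respect to $\bigvee_k\mathcal G_{\zeta_k}$. By L\'evy's zero-one law the left side converges almost surely to $\one_{\{y_\zeta\ne0\}}$, which vanishes on $\mathcal C_0$. So $\mathcal C_0$ is a null set, contrary to (ii). \qed

\subsection{Proof of Proposition~\ref{p:stay}}
Shift time so that $t_0=0$. Let $\mu\in(0,1]$ be the H\"older exponent, let $F_+(z_0)=-2\kappa$, and put $Y_s=\int_0^s\sigma^{\alpha_v}(z_0)\,dW_v$. The local regularity and the boundedness of the coefficients give, for all $s\ge0$, $x$ and $a$,
\begin{gather*}
|\sigma^a(s,x)-\sigma^a(z_0)|\le C(s+|x-x_0|),\\
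|\gamma^a(s,x)-D\gamma^a(z_0)(x-x_0)|\le C(s+|x-x_0|^{1+\mu}).
\end{gather*}
For $s\le1$ it follows that $\E|X_s-x_0-Y_s|^2\le C(\delta^2+s^2)$. Hence $q_s=\gamma^{\alpha_s}(Z_s)-D\gamma^{\alpha_s}(z_0)Y_s$ satisfies $\E|q_s|^2\le C(\delta^2+s^{1+\mu})$. The martingale $m_s=\int_0^sq_v\cdot dW_v$ therefore has $\E m_s^2\le C(\delta^2s+s^{2+\mu})$.

Let $U$ be a ball around $z_0$ on which $|L^a\rho-L^a\rho(z_0)|\le\kappa$ for all $a$. As long as $Z$ stays in $U$, It\^o's formula and the computation leading to \eqref{eq:e3} give
\[
u(X_s)\ge\delta+\kappa s+\tfrac12Y_s^\top HY_s-m_s\ge\delta+\kappa s-m_s .
\]
Put $s_k=2^{-k}h$. Doob's inequality on each interval $[s_{k+1},s_k]$ yields
\[
\P(m_s\ge\delta+\kappa s\text{ for some }s\le h)\le C\sum_{k\ge0}\frac{\delta^2s_k+s_k^{2+\mu}}{(\delta+\kappa s_k/2)^2}\le C(h+h^\mu).
\]
For small $\delta$, the probability that $Z$ leaves $U$ by time $h$ is at most $Ch$. The constants depend on neither $\delta$ nor the control. It remains to choose $h$, smaller than the remaining horizon, so that the two probabilities add up to at most $1/2$. \qed

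\begin{thebibliography}{99}

\bibitem{BB95} G. Barles and J. Burdeau, The Dirichlet problem for semilinear second-order degenerate elliptic equations and applications to stochastic exit time control problems, \emph{Comm. Partial Differential Equations} 20 (1995), 129--178.

\bibitem{BP90} G. Barles and B. Perthame, Comparison principle for Dirichlet-type Hamilton--Jacobi equations and singular perturbations of degenerated elliptic equations, \emph{Appl. Math. Optim.} 21 (1990), 21--44.

\bibitem{BR98} G. Barles and E. Rouy, A strong comparison result for the Bellman equation arising in stochastic exit time control problems and its applications, \emph{Comm. Partial Differential Equations} 23 (1998), 1995--2033.

\bibitem{BS18} E. Bayraktar and Q. Song, Solvability of the nonlinear Dirichlet problem with integro-differential operators, \emph{SIAM J. Control Optim.} 56 (2018), 292--315.

\bibitem{BSY} E. Bayraktar, Q. Song and J. Yang, On the continuity of stochastic exit time control problems, \emph{Stoch. Anal. Appl.} 29 (2011), 48--60.

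\bibitem{BQRT} R. Buckdahn, M. Quincampoix, C. Rainer and J. Teichmann, Another proof for the equivalence between invariance of closed sets with respect to stochastic and deterministic systems, arXiv:0707.2353.

\bibitem{CFH} M. Carfagnini, J. F\"oldes and D. P. Herzog, A functional law of the iterated logarithm for weakly hypoelliptic diffusions at time zero, arXiv:2106.13288.

\bibitem{Ch04} S. Chaumont, Uniqueness to elliptic and parabolic Hamilton--Jacobi--Bellman equations with non-smooth boundary, \emph{C. R. Math. Acad. Sci. Paris} 339 (2004), 555--560.

\bibitem{DF04} G. Da Prato and H. Frankowska, Invariance of stochastic control systems with deterministic arguments, \emph{J. Differential Equations} 200 (2004), 18--52.

\bibitem{FS06} W. H. Fleming and H. M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

\bibitem{FH} J. F\"oldes and D. P. Herzog, Small-time asymptotics for hypoelliptic diffusions, arXiv:2412.11323.

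\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{KD01} H. J. Kushner and P. Dupuis, \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd ed., Springer, 2001.

\bibitem{LM82} P.-L. Lions and J.-L. Menaldi, Optimal control of stochastic integrals and Hamilton--Jacobi--Bellman equations I, \emph{SIAM J. Control Optim.} 20 (1982), 58--81.

\bibitem{RR} M. Ramil and M. Rousset, Regular points and the boundary-value problem for a hypoelliptic process in a general smooth domain, arXiv:2609.39409.

\bibitem{Rok} D. B. Rokhlin, Verification by stochastic Perron's method in stochastic exit time control problems, arXiv:1310.8411.

\bibitem{Son86} H. M. Soner, Optimal control with state-space constraint I, \emph{SIAM J. Control Optim.} 24 (1986), 552--561.

\bibitem{Sor} P. Soravia, Some results on second order controllability conditions, arXiv:1905.09585.

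\bibitem{SV72} D. W. Stroock and S. R. S. Varadhan, On degenerate elliptic-parabolic operators of second order and their associated diffusions, \emph{Comm. Pure Appl. Math.} 25 (1972), 651--713.

\end{thebibliography}

\end{document}
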